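\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ts}{\mathsf{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{The Optimal Size of a Projection-Cost Preserving Sketch\\
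for an Arbitrary Constraint Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Constrained low-rank approximation asks for the best projection in a
prescribed set $\Omega$. For every $\Omega$, we give a structural condition that is
necessary and sufficient for all matrices to have $s$-row sketches preserving the
costs of the projections in $\Omega$. The condition bounds a Gelfand width of the
residual covariance matrices. The equivalence loses a constant factor in $s$ and a
logarithmic factor in the error, and only constant factors for errors that decay as
a power of $s$. It contains the recent sharp form of the Johnson--Lindenstrauss
lemma, and it yields sketches with error $\ve$ and $O(k+(w/\ve)^{2/3})$ rows for any
set of rank-$k$ projections of Gaussian width $w$. For small $\ve$, we also determine
the optimal sketch sizes for subspace clustering and sparse dictionary learning up to
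constant factors.
\end{abstract}

{\small
\emph{Keywords:} Projection-cost preservation, Constrained low-rank approximation,
Dimension reduction, Gelfand widths

\emph{Mathematics Subject Classification:} 15A45, 41A46, 46B06, 65F55, 68W20
}

\section{Introduction}

A projection-cost preserving sketch is a small matrix that can stand in for a data
matrix when we search for a good low-rank projection. Given $A\in\R^{n\times d}$ and
a set $\Omega$ of $d\times d$ orthogonal projections of rank at most $k$, the search
in question is the \emph{constrained low-rank approximation} problem
\begin{equation}\label{eq:problem}
\min_{P\in\Omega}\|A-AP\|_F^2 .
\end{equation}
The objective is the \emph{cost} of $P$. Suitable choices of $\Omega$ give principal
component analysis (PCA), sparse PCA, $k$-means clustering, subspace clustering and
dictionary learning. Distances fit as well: if $I-P$ projects onto $e_i-e_j$, the cost
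is half the squared distance between columns $i$ and $j$ of $A$.

\begin{definition}\label{def:err}
A matrix $W\in\R^{s\times n}$ has \emph{error at most $\ve$} for $(A,\Omega)$ if
\[
\bigl|\,\|WA-WAP\|_F^2-\|A-AP\|_F^2\,\bigr|\le\ve\,\|A-AP\|_F^2
\qquad\text{for all }P\in\Omega .
\]
We write $\err(\Omega,s)$ for the infimum of all $\ve$ such that every matrix $A$ with
$d$ columns admits such a $W$ with $s$ rows. The matrix $W$ may depend on $A$ and on
$\Omega$.
\end{definition}

Chowdhury, Yang and Drineas~\cite{CYD} gave four sufficient conditions on $W$ for the
set of all rank-$k$ projections, and asked for conditions that are also necessary.
A sketch for that largest set serves every problem of the form~\eqref{eq:problem}, but
it can be much larger than a particular problem needs. We study the corresponding
question about the constraint: \emph{which property of $\Omega$ determines how small a
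sketch can be?}

Two unrelated mechanisms produce small sketches. Concentration of measure lets a random
$W$ preserve many costs approximately. Dimension counting lets a well-chosen $W$
preserve about $s^2/2$ costs exactly. A general answer must account for both, and for
any way of combining them.

Our main contribution (Theorem~\ref{thm:main}) is that a single quantity does so for
every $\Omega$. Take an input with $D$ rows, normalize its residual covariance matrices
$A(I-P)A^\ts$ to have unit trace, and form their absolutely convex hull. Roughly, sketches
with $s$ rows and error $\ve$ always exist if and only if, for all such inputs with
$D\ge s$, about $D^2/40$ linear measurements determine every matrix in this hull to
Frobenius error $\ve/\sqrt D$. Section~\ref{sec:apps} evaluates the condition and obtains
the following numbers of rows.
\begin{itemize}
\item For any $\Omega$ of Gaussian width $w$, $O(k+(w/\ve)^{2/3})$ rows suffice. For finite
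$\Omega$, this is $O(k+(k\log(2|\Omega|))^{1/3}\ve^{-2/3})$.
\item For clustering by $\ell$ subspaces of dimension $r$, with $k=\ell r$, the optimal
number is $\Theta(\sqrt{k(r+\log\ell)}/\ve)$ whenever this exceeds a constant multiple
of $k$.
\item For dictionary learning with $k$ atoms and $r$-sparse codes, the optimal number is
$\Theta(\sqrt{kr\log(ek/r)}/\ve)$ whenever this exceeds a constant multiple of $k^2$.
\end{itemize}
The last two bounds are attained by one polynomial-time sketch that does not depend on
the constraint.

\subsection{Related Work}

Projection-cost preservation originates in~\cite{FSS,CEMMP}; see~\cite{CYD,MM} for
structural treatments. For all rank-$k$ projections, $O(k/\ve^2)$ random rows suffice, and
the truncated SVD needs $\lceil k/\ve\rceil$ rows if a constant may be added to the sketched
cost~\cite{CEMMP}. Smaller sets have been treated one at a time, mostly by oblivious random
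maps. Examples are the $O(\ve^{-2}\log(k/\ve))$ bound for $k$-means~\cite{MMR} and the
bounds for other clustering and subspace objectives in~\cite{CW}.

For a list of $M$ costs, semidefinite rank reduction gives exact sketches with $O(\sqrt M)$
rows~\cite{Barvinok,Pataki} and approximate ones with $O(\ve^{-2}\log M)$ rows~\cite{SYZ}.
The closest result to ours is due to Jain~\cite{Jain}. He proved that $d$ points embed
linearly in $O(\ve^{-2}\log(2+\ve^2d))$ dimensions, which settled a conjecture of Larsen and
Nelson and matched the lower bounds of~\cite{LN,AK}. We borrow his reduction step, which
replaces $I$ by $I\pm E$ for a contraction $E$ with many eigenvalues $\pm1$. His bound
depends on the number of constraints. Ours applies to each set, finite or not, comes with a
converse for that set, and implies his bound (Corollary~\ref{cor:finite}).

Discrepancy theory is the model for our argument. Passing from a hereditary guarantee to a
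covering goes back to~\cite{LSV}. Vector balancing in an arbitrary norm is characterized
by volumes, up to a logarithm, in~\cite{DNTT}. Eldan and Singh~\cite{ES} find partial
colorings by maximizing a random linear function. In our setting the low-rank matrices take
the place of the colorings. They form an unbounded variety, which we control by counting
sign patterns as in~\cite{AFR}, in coordinates supplied by Pisier's regular
ellipsoid~\cite{Pisier}.

\section{Notation}

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and
nuclear norms, and $|\cdot|$ for the length of a vector. The singular values of $A$ are
$\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $A_m$ is its best rank-$m$ approximation.
The letters $c,C$ denote positive universal constants. We write $a\lesssim b$ for $a\le Cb$,
and $a\asymp b$ if also $b\lesssim a$. Throughout, $k\ge1$. Taking $W=0$ shows that
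$\err(\Omega,s)\le1$.

The symmetric $D\times D$ matrices, with $\ip{E}{S}=\tr(E^\ts S)$, form a Euclidean space
$\Sym_D$ of dimension $N=D(D+1)/2$. Its standard Gaussian vector is $\Gamma=(G+G^\ts)/2$,
where $G$ has independent $N(0,1)$ entries. Since $\E\|G\|_2\le2\sqrt D$, Markov's
inequality gives
\begin{equation}\label{eq:goe}
\Pr\bigl[\|\Gamma\|_2\le8\sqrt D\bigr]\ge3/4 .
\end{equation}

Let $K=-K$ be a compact convex subset of $\R^N$. Its polar is
$K^\circ=\{y:\ip{x}{y}\le1\ \text{for all }x\in K\}$, and its \emph{Gelfand widths} are
\[
c_j(K)=\inf_{\operatorname{codim}L\le j}\ \sup_{x\in K\cap L}|x| ,
\]
where $L$ ranges over linear subspaces. The main proof uses two classical results.

\begin{proposition}[Pisier {\cite[Theorem 7.13 and its corollaries]{Pisier}}]\label{prop:pisier}
For every compact convex $K=-K\subset\R^N$ there is a centered ellipsoid $\Ec$ such that,
for all $1\le j\le N$ and with $t_j=CN/j$:
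\begin{enumerate}
\item[(i)] $K\cap L\subseteq t_j\Ec$ for some subspace $L$ of codimension less than $j$;
\item[(ii)] $K$ is covered by $2^j$ translates of $t_j\Ec$, and $K^\circ$ is covered by
$2^j$ translates of $t_j\Ec^\circ$.
\end{enumerate}
\end{proposition}

\noindent This is Pisier's theorem with exponent $\alpha=1$. If $K$ has empty interior, we
apply it in the span of $K$ and give $\Ec$ semi-axes of length zero in the other directions.

\begin{proposition}[Warren~\cite{Warren}; see~\cite{Alon} for this form]\label{prop:warren}
If $m\ge q$, then $m$ real polynomials of degree at most $p$ in $q$ variables realize at most
$(8epm/q)^q$ sign vectors in $\{-1,0,1\}^m$.
\end{proposition}

\section{Our Structural Result}

For $A\in\R^{D\times d}$ and $P\in\Omega$, let $R_P=A(I-P)A^\ts$. The cost of $P$ is
$\tr R_P$, and its sketched cost is $\ip{W^\ts W}{R_P}$. Define
\[
K(A)=\overline{\operatorname{conv}}\,
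\bigl(\{0\}\cup\{\pm R_P/\tr R_P:\ P\in\Omega,\ R_P\ne0\}\bigr)\subset\Sym_D .
\]
Then $W$ has error at most $\ve>0$ exactly when $W^\ts W-I\in\ve K(A)^\circ$. The
structural quantity is
\begin{equation}\label{eq:gamma}
\gamma(\Omega,s)=\sup_{D\ge s}\ \sup_{A\in\R^{D\times d}}\
\sqrt D\;c_{\lfloor N/20\rfloor}\bigl(K(A)\bigr),\qquad N=\frac{D(D+1)}2 .
\end{equation}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every set $\Omega$ of orthogonal projections
of rank at most $k$ and every integer $s\ge C$,
\begin{equation}\label{eq:main}
C^{-1}\gamma(\Omega,Cs)\ \le\ \err(\Omega,s)\ \le\ C\sum_{j\ge0}\gamma(\Omega,2^js).
\end{equation}
Moreover, writing $\gamma=\gamma(\Omega,s)$,
\begin{equation}\label{eq:log}
\err(\Omega,s)\le C\,\gamma\log(2+k/\gamma),
\end{equation}
where the right-hand side is read as zero if $\gamma=0$.
\end{theorem}

\noindent We make four comments before the proof. First, the condition concerns the
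approximation of matrix products in the Frobenius norm, as do most of the conditions
in~\cite{CYD}. Indeed, if $c_j(K(A))<\rho$, there are $j$ linear measurements such that any
two matrices of $K(A)$ with the same measurements are within $2\rho$ of each other. No rank
constraint or semidefinite constraint appears in it.

Second, the logarithm disappears for power laws. Fix $\alpha>0$. By eqn.~\eqref{eq:main},
a bound $bs^{-\alpha}$ for all $s\ge s_0$ on either $\err(\Omega,s)$ or $\gamma(\Omega,s)$
implies the bound $C_\alpha bs^{-\alpha}$ for all $s\ge Cs_0$ on the other.

Third, the sketch is built by solving a sequence of convex programs. These are explicit
semidefinite programs when $\Omega$ is given as a list. We do not claim an efficient
algorithm for general $\Omega$.

Fourth, both directions come from one fact, Lemma~\ref{lem:far}. We apply it to
$K(A)^\circ$ for necessity and to $K(A)$ for sufficiency. Lemma~\ref{lem:cover} shows that
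the Gelfand width controls both applications.

\begin{lemma}\label{lem:far}
There is a universal $\delta\in(0,1)$ such that the following holds for all $D\ge C$. Let
$\Vc$ be the set of matrices in $\Sym_D$ of rank at most $\delta D$. Let $\Pi$ be an orthogonal
projection of the space $\Sym_D$ with rank $m\ge N/50$. If $T\subseteq\Sym_D$ and $\Pi T$ is
covered by $2^{\delta N}$ balls of radius $\delta\sqrt N$, then
$\Pr[\Gamma\in\Vc+T]\le1/4$.
\end{lemma}

\begin{proof}
Identify the range of $\Pi$ isometrically with $\R^m$, so that $\xi=\Pi\Gamma$ is standard
Gaussian. Every matrix in $\Vc$ has the form $(XY^\ts+YX^\ts)/2$ with
$X,Y\in\R^{D\times\lfloor\delta D\rfloor}$. For each center $z$ of the covering, the
coordinates of $z+\Pi(XY^\ts+YX^\ts)/2$ are quadratic polynomials in
$q\le4\delta N\le200\delta m$ variables. By Proposition~\ref{prop:warren}, all these vectors
together have at most
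\[
2^{\delta N}(16em/q)^q\le e^{m/100}
\]
sign patterns, provided $\delta$ is small.

If $\Gamma\in\Vc+T$, then $|\xi-v|\le\delta\sqrt N$ for one such vector $v$. Wherever the signs
of $\xi_i$ and $v_i$ differ, $|\xi_i|\le|\xi_i-v_i|$. Hence they differ on at most
$100\delta^2N\le m/8$ coordinates with $|\xi_i|>1/10$. Since $\Pr[|\xi_i|\le1/10]<0.08$, at
most $m/8$ coordinates have $|\xi_i|\le1/10$, except with probability $e^{-cm}$. Outside this
exception, the sign vector of $\xi$ is within Hamming distance $m/4$ of one of the patterns.
For a fixed pattern this has probability at most $e^{-m/8}$, by Hoeffding's inequality. The
total probability is at most $e^{-cm}+e^{m/100-m/8}\le1/4$.
\end{proof}

\begin{lemma}\label{lem:cover}
For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. Let $N\ge C_\delta$,
let $K=-K\subset\R^N$ be compact and convex, and put $\rho=c_{\lfloor N/20\rfloor}(K)$.
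\begin{enumerate}
\item[(a)] If $\rho>0$, there is an orthogonal projection $\Pi$ of rank at least $N/50$ such
that $\Pi K^\circ$ is covered by $2^{\delta N}$ balls of radius $C_\delta/\rho$.
\item[(b)] There is an orthogonal projection $\Pi'$ of rank at least $0.9N$ such that $\Pi'K$
is covered by $2^{\delta N}$ balls of radius $C_\delta\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_1\ge\dots\ge a_N$ be the semi-axes of the ellipsoid $\Ec$ of
Proposition~\ref{prop:pisier}.

(a) Put $j=\lfloor N/40\rfloor$. Intersect the subspace in (i) with the orthogonal complement
of the $j$ longest axes. This gives $\rho\le c_{2j}(K)\le t_ja_j$, so $a_j\gtrsim\rho$. Let
$\Pi$ project onto those $j$ axes. Then $\Pi\Ec^\circ$ lies in a ball of radius $1/a_j$, and the
claim follows from (ii) with index $\lfloor\delta N\rfloor$.

(b) Put $j=\lfloor N/20\rfloor$. We first show that $a_{2j}\le2t_j\rho$, and may assume
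$a_{2j}>0$. Given $\rho'>\rho$, choose a subspace of codimension at most $j$ on which $K$ has
radius at most $\rho'$. Its intersection with the span of the $2j$ longest axes contains a
subspace $L$ of dimension $j$. By polarity, the projection of $K^\circ$ onto $L$ contains a ball
of radius $1/\rho'$, while that of $\Ec^\circ$ lies in a ball of radius $1/a_{2j}$. Projecting
the covering of $K^\circ$ in (ii) and comparing volumes gives
$(1/\rho')^j\le2^j(t_j/a_{2j})^j$. Letting $\rho'\downarrow\rho$ proves the inequality.

Now let $\Pi'$ project onto the last $N-2j$ axes. Then $\Pi'\Ec$ lies in a ball of radius
$a_{2j}\lesssim\rho$. The claim follows from the covering of $K$ in (ii) with index
$\lfloor\delta N\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta$ and $\Vc$ as in Lemma~\ref{lem:far}. In the first two parts, $D$ exceeds a large
constant, $A\in\R^{D\times d}$, $K=K(A)$ and $\rho=c_{\lfloor N/20\rfloor}(K)$.

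\paragraph{Necessity.}
Let $\ve>\err(\Omega,s)$ and $D\ge2s/\delta$, and assume $\rho>0$. For $F\in\Sym_D$ with
$\|F\|_2\le1$, the input $(I+F)^{1/2}A$ has costs $\ip{I+F}{R_P}$. Let $W$ be an $s$-row sketching
matrix with error at most $\ve$ for this input, and put $M_F=(I+F)^{1/2}W^\ts W(I+F)^{1/2}$. Then
$\rank M_F\le s$ and
\[
|\ip{M_F-I-F}{R_P}|\le\ve\ip{I+F}{R_P}\le2\ve\tr R_P\qquad\text{for all }P\in\Omega.
\]
For $F=0$ the bound is $\ve\tr R_P$. Subtracting gives $F-(M_F-M_0)\in3\ve K^\circ$. Since
$\rank(M_F-M_0)\le2s\le\delta D$, the whole unit ball of the spectral norm lies in
$\Vc+3\ve K^\circ$. The set $\Vc$ is a cone, so eqn.~\eqref{eq:goe} yields
\[
\Pr\bigl[\Gamma\in\Vc+24\ve\sqrt D\,K^\circ\bigr]\ge3/4 .
\]
By Lemma~\ref{lem:cover}(a), this contradicts Lemma~\ref{lem:far} unless
$24\ve\sqrt D\,C_\delta/\rho>\delta\sqrt N$. Hence $\ve\gtrsim\sqrt D\,\rho$. Taking the supremum
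over $A$ and $D$ proves the first inequality of eqn.~\eqref{eq:main}.

\paragraph{Removing a fraction of the rows.}
We claim that for every $\eta>C\sqrt D\,\rho$ there is a $W$ with at most $(1-\delta/2)D$ rows
and error at most $\eta$ for $A$. Let $T=(8D^{3/2}/\eta)K$. By Lemma~\ref{lem:cover}(b), the set
$\Pi'T$ is covered by $2^{\delta N}$ balls of radius $8C_\delta D^{3/2}\rho/\eta$, which is at most
$\delta\sqrt N$ if $C$ is large. By Lemma~\ref{lem:far} and eqn.~\eqref{eq:goe}, with probability
at least $1/2$,
\begin{equation}\label{eq:good}
\Gamma\notin\Vc+T\qquad\text{and}\qquad\|\Gamma\|_2\le8\sqrt D .
\end{equation}
Fix such a $\Gamma$, and let $E\in\Sym_D$ solve
\[
\max\ \ip{\Gamma}{E}\qquad\text{subject to}\qquad\|E\|_2\le1,\quad E\in\eta K^\circ .
\]
Both constraint sets contain the origin in their interiors. The normal cone of their intersection
at $E$ is therefore the sum of their normal cones, which means that $\Gamma=Y+S$ with
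\[
\ip{Y}{E}=\|Y\|_*,\qquad \ip{S}{E}=\eta\tau,\qquad\tau=\sup_{E'\in K^\circ}\ip{S}{E'} .
\]
By the bipolar theorem, $S\in\tau K$. Also
$\eta\tau\le\ip{\Gamma}{E}\le D\|\Gamma\|_2\le8D^{3/2}$, so $S\in T$. Eqn.~\eqref{eq:good} now
forces $\rank Y>\delta D$.

Write $Y=\sum_i\lambda_iu_iu_i^\ts$ with orthonormal $u_i$ and nonzero $\lambda_i$. The equality
$\sum_i\lambda_iu_i^\ts Eu_i=\sum_i|\lambda_i|$ and the bound $\|E\|_2\le1$ give
$Eu_i=\operatorname{sign}(\lambda_i)u_i$. Thus one of the positive semidefinite matrices $I\pm E$
has a kernel of dimension at least $\delta D/2$. Factor it as $W^\ts W$. Since
$W^\ts W-I=\pm E\in\eta K^\circ$, the claim follows.

\paragraph{Sufficiency.}
Apply the claim to $A$, then to $WA$, and so on, until at most $s$ rows remain. The number of
rows falls geometrically, so each interval $(2^js,2^{j+1}s]$ is visited $O(1)$ times. A step in
that interval has error $\eta_i\le C\gamma(\Omega,2^js)$, up to an arbitrarily small addition.
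The product of the sketching matrices changes each cost by a factor between $\prod_i(1-\eta_i)$
and $\prod_i(1+\eta_i)$ when $\sum_i\eta_i\le1$, so its error is then at most $2\sum_i\eta_i$.
Otherwise we use $\err(\Omega,s)\le1$. This proves the second inequality of eqn.~\eqref{eq:main}.

For eqn.~\eqref{eq:log} we may assume $0<\gamma<1$. First apply a Gaussian sketch with
$O(k/\gamma^2)$ rows, which with positive probability has error at most $\gamma$ for all
projections of rank at most $k$~\cite[Corollary 7]{MM}. Then $O(\log(2+k/\gamma))$ further steps
suffice, each with error $O(\gamma)$.
\end{proof}

Sketches tailored to two different constraints need have nothing in common. Using both directions
of the theorem, we can nevertheless serve the two constraints at once. The analogous question for
hereditary discrepancy was answered by Matou\v{s}ek~\cite{Matousek}.

\begin{corollary}\label{cor:union}
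Let $\Omega_1,\Omega_2$ consist of $d\times d$ projections of rank at most $k$, and let $\ve>0$. If
$\err(\Omega_i,s)\le\ve$ for $i=1,2$, then
$\err(\Omega_1\cup\Omega_2,Cs)\lesssim\ve\log(2+k/\ve)$.
\end{corollary}

\begin{proof}
For an input with $D\ge Cs$ rows, let $K_1,K_2,K$ be the sets associated with
$\Omega_1,\Omega_2,\Omega_1\cup\Omega_2$. Necessity gives
$c_{\lfloor N/20\rfloor}(K_i)\lesssim\ve/\sqrt D$. Apply Lemma~\ref{lem:cover}(b) with $\delta/2$ to
each $K_i$, and let $\Pi'$ project onto the intersection of the two ranges. Its rank is at least
$0.8N$. Since $K\subseteq K_1+K_2$, the set $\Pi'K$ is covered by $2^{\delta N}$ balls of radius
$C\ve/\sqrt D$. This covering is all that the row-removal step needs, so that step has error
$O(\ve)$. Iterate as for eqn.~\eqref{eq:log}.
\end{proof}

\section{Satisfying the Condition of Theorem~\ref{thm:main}}\label{sec:apps}

We now estimate $\gamma(\Omega,s)$, first for general sets and then for the constraints that arise
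from matrix factorization.

\subsection{Review of Gaussian Widths}

For a bounded subset $T$ of a Euclidean space, let $w(T)=\E\sup_{x\in T}|\ip{g}{x}|$, where $g$ is
standard Gaussian. Passing to the absolutely convex hull does not change $w$. By the
Sudakov--Fernique inequality, linear contractions do not increase it. The low-$M^*$
estimate~\cite{PT} states that, for compact convex $K=-K$ and $j\ge1$,
\begin{equation}\label{eq:lowM}
c_j(K)\lesssim w(K)/\sqrt j .
\end{equation}
If $K$ is the absolutely convex hull of $M$ vectors of length at most one, then also
\begin{equation}\label{eq:hull}
c_j(K)\lesssim\sqrt{\log(2+M/j)/j}.
\end{equation}

We recall the standard argument for eqn.~\eqref{eq:hull}; compare~\cite{Bellec}. For
$0<\rho\le1$, let $K_\rho=\{x\in K:|x|\le\rho\}$ and $m=\lceil\rho^{-2}\rceil$. Each $x\in K_\rho$
is the mean of a random average $\hat x$ of $m$ independent signed generators, and
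$\E|\hat x|^2\le2\rho^2$. There are at most $(e(1+2M/m))^m$ such averages. Bounding the Gaussian
maximum over their directions gives $w(K_\rho)\lesssim\sqrt{\log(2+M\rho^2)}$. Now let $\rho$ be a
large constant times the right-hand side of eqn.~\eqref{eq:hull}; there is nothing to prove if
$\rho>1$. Eqn.~\eqref{eq:lowM} gives $c_j(K_\rho)<\rho$, and so $c_j(K)\le\rho$ by convexity.

\subsection{General Constraint Sets}

Once $s$ exceeds a multiple of $k$, some of the measurements in eqn.~\eqref{eq:gamma} can be spent
on the leading singular directions. This gains a factor of $1/D$.

\begin{lemma}\label{lem:deflate}
For $s\ge Ck$,
\[
\gamma(\Omega,s)\lesssim\sup_{D\ge s}\ \sup_{B\in\R^{D\times d},\ \|B\|_2\le1}
D^{-3/2}\,w(B\Omega B^\ts).
\]
If $|\Omega|=M$, then also $\gamma(\Omega,s)\lesssim s^{-3/2}\sqrt{k\log(2+M/s^2)}$.
\end{lemma}

\begin{proof}
Let $A\in\R^{D\times d}$ with $D\ge s$, and put $m=\lfloor D/100\rfloor\ge2k$ and
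$\sigma=\sigma_{m+1}(A)$. Let $Q$ project onto the orthogonal complement of $m$ leading left
singular vectors. The subspace $\{S\in\Sym_D:S=QSQ\}$ has codimension at most $mD\le N/50$. If
$\sigma=0$, it meets $K(A)$ only at the origin and we are done.

Otherwise put $B=QA/\sigma$, so that $\|B\|_2=1$. For $P\in\Omega$,
\[
QR_PQ=\sigma^2(BB^\ts-BPB^\ts),\qquad
\tr R_P\ge\|A-A_k\|_F^2\ge(m-k+1)\sigma^2\gtrsim D\sigma^2 .
\]
Let $\Pi$ project $\Sym_D$ onto the hyperplane orthogonal to $BB^\ts$, and let $K'$ be the closed
absolutely convex hull of $\Pi(B\Omega B^\ts)$. If $S\in K(A)$ satisfies $S=QSQ$ and $\Pi S=S$,
then $S=\Pi(QSQ)\in(C/D)K'$. These are at most $N/50+1$ linear conditions, so
\[
c_{\lfloor N/20\rfloor}(K(A))\lesssim D^{-1}c_{\lfloor N/40\rfloor}(K').
\]
The first claim follows from eqn.~\eqref{eq:lowM}. The second follows from eqn.~\eqref{eq:hull},
since $\|BPB^\ts\|_F\le\sqrt k$.
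\end{proof}

\begin{corollary}\label{cor:finite}
For every $\Omega$ and $s\ge Ck$, we have $\err(\Omega,s)\lesssim w(\Omega)/s^{3/2}$. If
$|\Omega|=M$, then
\[
\err(\Omega,s)\lesssim\sqrt{\frac{\log(2+M/s^2)}{s}}\quad(s\ge C),\qquad
\err(\Omega,s)\lesssim\sqrt{\frac{k\log(2+M/s^2)}{s^3}}\quad(s\ge Ck).
\]
\end{corollary}

\begin{proof}
The first and third bounds hold for $\gamma(\Omega,s)$ by Lemma~\ref{lem:deflate}, because
$P\mapsto BPB^\ts$ is a contraction. The second holds for $\gamma(\Omega,s)$ by
eqn.~\eqref{eq:hull}, because $\|R_P\|_F\le\tr R_P$. In each case the sum in eqn.~\eqref{eq:main} is
dominated by a geometric series.
\end{proof}

For the $\binom d2$ projections that encode pairwise distances, the second bound gives
$O(\ve^{-2}\log(2+\ve^2d))$ rows, which is the theorem of~\cite{Jain}. The first bound gives
$O(k+(w(\Omega)/\ve)^{2/3})$ rows.

\subsection{Matrix Factorization Models}

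Let $\Cc\ne\{0\}$ be a nonempty subset of $\R^k$ that is closed under multiplication by real
scalars. We regard it as the set of admissible \emph{codes}, and consider
\[
\min\bigl\{\|A-\Phi H\|_F^2:\ \Phi\in\R^{n\times k},\ \text{every column of }
H\in\R^{k\times d}\text{ lies in }\Cc\bigr\}.
\]
This is problem~\eqref{eq:problem} for the set $\Omega_{\Cc,d}$ of projections onto the row spaces
of such matrices $H$. Put $\err(\Cc,s)=\sup_d\err(\Omega_{\Cc,d},s)$. In \emph{subspace clustering},
$k=\ell r$ and a code is supported on one of $\ell$ disjoint blocks of $r$ coordinates. In
\emph{sparse dictionary learning}, a code is any vector with at most $r$ nonzero entries.

The sketch size is governed by how well codes can correlate with Gaussian noise. Consider all
jointly distributed pairs $(g,h)$ in which $g\sim N(0,I_k)$ and $h$ takes finitely many values in
$\Cc$. Let $z=(\E hh^\ts)^{-1/2}h$, with the inverse taken on the range, and define
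\[
\omega=\sup\bigl\|\E[gz^\ts]\bigr\|_*,\qquad
\omega_0=\sup\ \max_j\ j\,\sigma_j\bigl(\E[gz^\ts]\bigr).
\]
Then $1\lesssim\omega_0\le\omega\le(1+\log k)\,\omega_0$.

A lower-order term involves an entropy $\Hc$. This is the logarithm of the least size of a
collection of $k\times k$ matrices with the following property. For all $d$, every
$P\in\Omega_{\Cc,d}$ has a factorization $P=ZZ^\ts$, $Z\in\R^{d\times k}$, such that for one matrix
$\Lambda$ in the collection, every row $z$ of $Z$ is within $|z|/k$ of a point of $\Lambda\Cc$.

\begin{theorem}\label{thm:models}
For every such $\Cc$, the entropy $\Hc$ is bounded by a function of $k$, and for $s\ge Ck$,
\[
\frac{\omega_0}{12s}\ \le\ \err(\Cc,s)\ \lesssim\ \frac{\omega}{s}+\frac{\sqrt{k\Hc}}{s^{3/2}} .
\]
The upper bound is attained in expectation by a polynomial-time randomized sketch that depends only
on $A$ and $s$. In particular,
\begin{align*}
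\err(\Cc,s)&\asymp\sqrt{k(r+\log\ell)}\,/s&&\text{for subspace clustering and }s\ge Ck,\\
\err(\Cc,s)&\asymp\sqrt{kr\log(ek/r)}\,/s&&\text{for sparse dictionary learning and }s\ge Ck^2 .
\end{align*}
\end{theorem}

\begin{proof}
Write $\Omega=\Omega_{\Cc,d}$, and let $\Zc$ be the set of factors $Z$ in the definition of $\Hc$.
Note that $0\in\Omega$.

\paragraph{Bounding the Gaussian width.}
Let $B\ne0$ have columns $b_1,\dots,b_d$, and let $G$ be a standard Gaussian matrix of the same shape
as $BZ$. Round the rows of $Z\in\Zc$ into $\Lambda\Cc$ to obtain $Z'$. Then
$\|Z-Z'\|_F\le k^{-1/2}$ and $\|Z'\|_2\le2$. The rounding changes $\ip{G}{BZ}$ by at most
$k^{-1/2}\|B^\ts G\|_F$, whose mean is at most $\|B\|_F$.

Fix $\Lambda$, and let $Z'=Z'(G)$ be chosen from any finite set of matrices with rows
$z_i'\in\Lambda\Cc$ and spectral norm at most $2$. Independently of $G$, draw $i$ with probability
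$p_i=|b_i|^2/\|B\|_F^2$. Then $g=G^\ts b_i/|b_i|$ is standard Gaussian, and $z'=z_i'/\sqrt{p_i}$ has
the form $\Lambda h$ with $h\in\Cc$ and satisfies $\E z'z'^\ts\preceq4I$. Thus $z'$ is the image of the
whitened code $z$ under a matrix of norm at most $2$, and
\[
\E\ip{G}{BZ'}=\|B\|_F\,\E\ip{g}{z'}\le2\omega\|B\|_F .
\]
The same bound therefore holds for the mean of the supremum over all $Z'$ belonging to $\Lambda$. That
supremum is a $2\sqrt k\|B\|_2$-Lipschitz function of $G$. Gaussian concentration, applied to the
maximum over the $e^{\Hc}$ choices of $\Lambda$, gives
\[
w(B\Zc)\lesssim\omega\|B\|_F+\sqrt{k\Hc}\,\|B\|_2 .
\]
For a second matrix $B'$ with $d$ columns and $Z_1,Z_2\in\Zc$,
\[
\|B'(Z_1Z_1^\ts-Z_2Z_2^\ts)B^\ts\|_F\le\|B'\|_2\|B(Z_1-Z_2)\|_F+\|B\|_2\|B'(Z_1-Z_2)\|_F .
\]
The Sudakov--Fernique inequality now yields
\begin{equation}\label{eq:width}
w(B'\Omega B^\ts)\lesssim\omega\bigl(\|B'\|_2\|B\|_F+\|B\|_2\|B'\|_F\bigr)
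+\sqrt{k\Hc}\,\|B\|_2\|B'\|_2 .
\end{equation}
If $B'=B$ has $D$ rows and $\|B\|_2\le1$, this is $O(\omega\sqrt D+\sqrt{k\Hc})$.
Lemma~\ref{lem:deflate} and Theorem~\ref{thm:main} give the upper bound.

\paragraph{An efficient sketch.}
We keep the leading singular directions and project the remainder at random. This construction is used
for trace estimation in~\cite{Hutch} and for average distortion in~\cite{DiffRed}. Assume $n>s$, and let
$m=\lfloor s/2\rfloor$. Let $U$ contain $m$ leading left singular vectors of $A$, let
$G\in\R^{m\times n}$ have independent $N(0,1/m)$ entries, and let $W$ stack $U^\ts$ on $G(I-UU^\ts)$.

Put $B=A-A_m$ and $\Delta=\|A-A_k\|_F^2$. Every cost is at least $\Delta$, while $\|B\|_F^2\le\Delta$ and
$\|B\|_2^2\lesssim\Delta/m$. The cost of $P$ changes by $\ip{G^\ts G-I}{BB^\ts-BPB^\ts}$. The part not
involving $P$ has mean absolute value at most $\sqrt{2/m}\,\|BB^\ts\|_F\lesssim\Delta/m$.

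For the other part, let $G'$ be an independent copy of $G$. The matrix $G^\ts G-G'^\ts G'$ is the
symmetric part of $(G+G')^\ts(G-G')$, whose two factors are independent. Jensen's inequality gives
\[
\E\sup_{P\in\Omega}|\ip{G^\ts G-I}{BPB^\ts}|\le\frac2{\sqrt m}\,\E\,w(G'B\,\Omega B^\ts).
\]
Apply eqn.~\eqref{eq:width} with $B'=G'B$, using $\E\|G'B\|_F\le\|B\|_F$ and
$\E\|G'B\|_2\le\|B\|_2+\|B\|_F/\sqrt m$. The result is at most
$C\Delta(\omega/m+\sqrt{k\Hc}/m^{3/2})$, as required.

\paragraph{The lower bound.}
Fix a pair $(g,h)$ and an index $j$ with $\sigma=\sigma_j(\E[gz^\ts])>0$. Identify the span of the values
of $z$ with $\R^{k'}$, so that $\E zz^\ts=I_{k'}$. Rotate $g$ and $z$ to make $\E[gz^\ts]$ diagonal, keep
the first $j$ coordinates of $g$, and mix them with independent Gaussian noise. We may thus assume that
$g\sim N(0,I_j)$ and $\E[gz^\ts]=\sigma J$, where $J=[I_j\ \ 0]$. Put $b=\lceil2s/j\rceil$ and $D=bj$, so
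that $2s\le D\le3s$. The input will be $A=[X\ \ Y]$ with $D$ rows.

Let $Z_0$ have one row $\sqrt{\Pr[z=v]}\,v^\ts$ for each value $v$ of $z$. Then $Z_0^\ts Z_0=I$. Set
$X=I_b\otimes(JZ_0^\ts)$, so that $XX^\ts=I_D$.

The matrix $Y$ discretizes a vector $y\sim N(0,I_D)$. Partition $\R^D$ into finitely many cells. A cell of
probability $p$ and conditional mean $\bar y$ contributes $L$ equal columns $\sqrt{p/L}\,\bar y$. Then
$\|Y\|_F^2\le D$. For any $V\in\R^{D\times j}$ with orthonormal columns, couple $y$ with $(g,z)$ so that
$V^\ts y=g$ and the rest of $y$ is independent. This gives $\E[yz^\ts]=\sigma VJ$. Assign rows
$\sqrt{p/L}\,v^\ts$ to the $L$ columns of each cell, in proportions that round the conditional law of $z$.
The resulting matrix $Z_Y$ satisfies
\[
Z_Y^\ts Z_Y=I+o(1),\qquad YZ_Y=\sigma VJ+o(1)
\]
as $\E|y-\bar y|^2\to0$ and $L\to\infty$. The errors are uniform in $V$, because $z$ has a fixed finite
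range.

Suppose that $W\in\R^{s\times D}$ has error $\ve\le1$ for $A$. The cost of $P=0$ shows that
$\|W\|_F^2=\|WX\|_F^2\le4D$, so the error terms remain $o(1)$ after multiplication by $W$. Let $Q$ project
onto $\ker W$ and put $U_a=e_a\otimes I_j$. Since $\sum_a\|QU_a\|_F^2=\tr Q\ge D/2$, some $a$ has
$\|QU_a\|_F^2\ge j/2$. As $\dim\ker W\ge j$, we can choose $V$ with columns in $\ker W$ and
\[
\tr(U_a^\ts V)=\|QU_a\|_*\ge\|QU_a\|_F^2\ge j/2 .
\]
Let $Z_\pm$ stack $e_a\otimes Z_0$ on $\pm Z_Y$, and let $P_\pm$ project onto its column space. The rows of
$Z_\pm$ are multiples of whitened codes, so $P_\pm\in\Omega$. Since $Z_\pm^\ts Z_\pm=2I+o(1)$,
\[
\|AP_\pm\|_F^2=\tfrac12\|U_a\pm\sigma V\|_F^2+o(1),\qquad
\|WAP_\pm\|_F^2=\tfrac12\|WU_a\|_F^2+o(1).
\]
The two true costs differ by at least $j\sigma-o(1)$, and the two sketched costs differ by $o(1)$. Each true
cost is at most $\|A\|_F^2\le6s$. Hence $12s\ve\ge j\sigma-o(1)$, which proves the lower bound.

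\paragraph{Bounding the entropy.}
The projection onto the row space of $H$ equals $(\Lambda H)^\ts(\Lambda H)$ for some invertible $\Lambda$.
Partition the unit sphere of $\R^k$ into $(Ck)^k$ cells of diameter at most $1/k$, and classify $\Lambda$ by
the cells that $\Lambda\Cc$ meets. One representative from each class shows that $\Hc\le(Ck)^k$.

Now let $\Cc$ be a union of $M$ subspaces $L_i$. The entries of the projections onto the spaces $\Lambda L_i$
are ratios of polynomials of degree at most $2k$ in the $k^2$ entries of $\Lambda$, with positive denominators.
Classify $\Lambda$ by comparing each entry with the multiples of $k^{-2}$ in $[-1,1]$. Within a class,
corresponding projections differ by at most $1/k$ in norm. Proposition~\ref{prop:warren} gives
$\Hc\lesssim k^2\log(2kM)$. For subspace clustering $\Hc=0$, because each block of rows of $H$ can be
orthonormalized separately.

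\paragraph{The two models.}
Let $\Cc$ be a union of $M$ subspaces of dimension at most $r$. For a suitable orthogonal $O$ we have
$\|\E[gz^\ts]\|_*=\E\ip{Og}{z}$. The vector $z$ lies in one of $M$ fixed subspaces of dimension at most $r$,
and $\E|z|^2\le k$. The largest squared projection of $Og$ onto these subspaces has mean $O(r+\log M)$. By the
Cauchy--Schwarz inequality, $\omega\lesssim\sqrt{k(r+\log M)}$. Here $M=\ell$ for subspace clustering and
$M=\binom kr$ for dictionary learning.

Conversely, in either model let $h$ be the point of $\Cc$ nearest to $g$, and put $\mu=\E|h|^2$. Sign changes and
transitive symmetry of the coordinates give $\E[hh^\ts]=\E[gh^\ts]=(\mu/k)I$. Approximating $h$ in mean square by
codes with finitely many values, we get $\omega_0\ge\sqrt{k\mu}$. For subspace clustering, $\mu$ is the mean of the
largest of $\ell$ independent $\chi^2_r$ variables, so $\mu\gtrsim r+\log\ell$. For dictionary learning, taking the
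largest coordinate in each of $r$ disjoint groups of size $\lfloor k/r\rfloor$ gives $\mu\gtrsim r\log(ek/r)$.

Thus $\omega_0\asymp\omega$ in both models. For dictionary learning,
$k\Hc\lesssim k^3r\log(ek/r)\asymp k^2\omega^2$, so the entropy term is $O(\omega/s)$ when $s\ge k^2$.
\end{proof}

\section{Conclusion}

We have shown that one Gelfand width determines, up to a constant factor in size and a logarithmic factor in
error, how far the inputs of any constrained low-rank approximation problem can be compressed by a linear sketch.
For subspace clustering and sparse dictionary learning we obtained the optimal size up to constants at high accuracy.

Several questions remain. We do not know whether the logarithm in eqn.~\eqref{eq:log} is needed, or whether
$\omega$ can replace $\omega_0$ in the lower bound of Theorem~\ref{thm:models} for every model. The tight bound for
dictionary learning may hold for all $s\ge Ck$. Finally, our lower bounds concern sketches of the form $WA$, and it
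would be interesting to find a comparable characterization for arbitrary $s\times d$ replacements of $A$.

\end{document}
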